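\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{A Bounded-Variation Update Needs Rank $n/2$ to Make a Smooth Kolmogorov--Arnold Layer Exactly Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low tensor-rank adaptation (LoTRA) adds a tensor of Tucker rank $(r_1,r_2,r_3)$ to a pre-trained Kolmogorov--Arnold network (KAN). We ask how small this rank can be if the adapted first layer is to be universal: with the layer fixed, every continuous function on $[0,1]^n$, $n\ge2$, should be represented exactly by a choice of continuous outer functions. Suppose that the pre-trained edge functions are $C^1$ and that the update is continuous and of bounded variation. We prove that universality forces $r_2\ge n/2$ and $r_1r_3\ge n/2$, at every finite width. Below this threshold, under any fixed bound on the outer functions, the worst-case uniform error on the unit ball equals that of the zero network. For additive inner functions, this extends the Vitushkin--Henkin theorem from smooth layers to their rough perturbations of rank less than $n/2$. The bound on $r_2$ is optimal up to a factor of two, since almost every sufficiently wide linear layer becomes universal after a Lipschitz update of Tucker rank at most $(n,n,1)$. We also construct a universal Lipschitz layer whose neurons span at most $\lceil5n/3\rceil$ dimensions, although every universal layer has at least $2n+1$ neurons.
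\end{abstract}

\section{Introduction}

Kolmogorov~\cite{kolmogorov} proved that there are continuous functions $\phi_{p,q}$ such that every continuous $f$ on $[0,1]^n$ has the form
\begin{equation}\label{eq:kart}
f(x)=\sum_{q=1}^{m}g_q\Big(\sum_{p=1}^{n}\phi_{p,q}(x_p)\Big),
\end{equation}
with $m=2n+1$ and continuous $g_q$. The inner functions do not depend on $f$. In the language of transfer learning, a single first layer serves all tasks. Lorentz~\cite{lorentz} and Sprecher~\cite{sprecher} reduced the number of different functions in \eqref{eq:kart}, and Fridman~\cite{fridman} made the inner functions Lipschitz. Two lower bounds are classical. Sternfeld~\cite{sternfeld} showed that $m\ge2n+1$ is necessary for $n\ge2$. Vitushkin and Henkin~\cite{vitushkin,vh} showed that no finite $m$ suffices if the inner functions are $C^1$, and Kaufman~\cite{kaufman} gave a short proof.

KANs~\cite{liu} turn \eqref{eq:kart} into a trainable architecture. Following low-rank adaptation of matrices~\cite{hu}, Gao, Ng and Tan~\cite{gao} proposed LoTRA, which fine-tunes a KAN through an update of small Tucker rank. Their Theorem~1 bounds the error by the discarded singular values of the difference between a target tensor and the pre-trained tensor. Zeng and Lee~\cite{zeng} likewise study the adaptation of matrices toward a given target network. Such bounds leave open how large a rank a good target must have. In particular, they do not exclude that an update of constant rank turns a very wide smooth layer into a Kolmogorov layer.

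The classical lower bounds do not exclude this either. An update of rank one can make every neuron nonsmooth, and the width may be far above $2n+1$. Recent work treats other questions: Ismailov~\cite{ismailov} characterizes the edge functions for which KANs of unrestricted width are dense, and Dzhenzher and Freedman~\cite{df} show that \eqref{eq:kart} survives countably many reparametrizations of the hidden layer. We know of no earlier lower bound, growing with $n$ and valid at every width, on the rank of the nonsmooth part of a Kolmogorov layer. Our contributions are as follows.

\noindent (i) For $n\ge2$, a continuous update of bounded variation cannot make a $C^1$ layer universal unless its output rank is at least $n/2$ (Theorem~\ref{thm:lower}). The Tucker core of such an update therefore has at least $n^2/4$ entries.

\noindent (ii) For $n\ge3$, updates of output rank one fail even if they are merely continuous (Theorem~\ref{thm:one}).

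\noindent (iii) A Lipschitz update with a core of $n^2$ entries suffices for almost every sufficiently wide linear layer. There is also a universal Lipschitz layer of total output rank at most $\lceil5n/3\rceil$ (Theorem~\ref{thm:upper}).

\noindent All results concern a first layer that is fixed before the target is chosen. The lower bounds do not address updates retrained for each target, or approximation with no bound on the outer functions.

\section{Background and Preliminaries}

\subsection{Notation}
We write $I=[0,1]$ and $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is the supremum norm for functions and the total variation norm for measures. The image of a measure $\mu$ under a map $F$ is $F_\#\mu$. Null sets and absolute continuity refer to Lebesgue measure, denoted $\mathrm{Leb}$.

\subsection{Kolmogorov--Arnold Layers}
A \emph{layer} of width $m$ is a map
\[
\Phi(x)=\sum_{p=1}^n\phi_p(x_p),\qquad \phi_p=(\phi_{p,q})_{q\in[m]}:I\to\R^m\ \text{continuous}.
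\]
Its components $\Phi_q$ are the \emph{neurons}.

\begin{definition}
A layer is \emph{universal} if every $f\in C(I^n)$ equals $\sum_q g_q\circ\Phi_q$ for some continuous $g_q:\R\to\R$.
\end{definition}

\subsection{Low Tensor-Rank Adaptation}
In a KAN the edge functions are combinations of basis functions $b_1,\dots,b_{n_d}$, with coefficients stored in an $n\times m\times n_d$ tensor. LoTRA adds $\mathcal G\times_1\bm U^{(1)}\times_2\bm U^{(2)}\times_3\bm U^{(3)}$ to this tensor, where the core $\mathcal G$ has size $r_1\times r_2\times r_3$. Thus $\phi_p=h_p+\delta_p$, where $h_p$ is pre-trained and
\[
\delta_p(t)=\sum_{i,j,l,s}\mathcal G_{ijl}\,U^{(1)}_{pi}\,U^{(3)}_{sl}\,b_s(t)\,\bm u^{(2),j}.
\]
Here $\bm u^{(2),j}$ is the $j$-th column of $\bm U^{(2)}$. For any decomposition $\phi_p=h_p+\delta_p$, put
\[
W=\spn\{\delta_p(t):p\in[n],\ t\in I\},\qquad k=\dim W.
\]
We call $k$ the \emph{output rank} of the update. For LoTRA, $W$ lies in the span of the $r_2$ vectors $\bm u^{(2),j}$, and also in the span of the $r_1r_3$ vectors $\sum_j\mathcal G_{ijl}\bm u^{(2),j}$. Hence
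\begin{equation}\label{eq:k}
k\le\min\{r_2,\ r_1r_3\}.
\end{equation}

\section{Methods}

\subsection{Motivation}
The following picture guides the proofs but is not used in them. If the $h_p$ are linear, the neurons are linear functionals on the graph of the update, an $n$-dimensional surface in $\R^{n+k}$. Kolmogorov's argument relies on neurons that are constant on flat pieces of this surface. Suppose that one line contains a segment of each of two different pieces. A neuron that is constant on either piece cannot tell the two segments apart. Every other neuron spreads each segment over an interval, and so cannot tell it from a nearby parallel segment.

We show that pairs of this kind are unavoidable when $n>2k$. The difficulty is that a general update has no flat pieces, only Cantor sets of positive measure on which its derivative is controlled. Our construction, in turn, arranges that the affine hulls of two distant pieces never both meet the other piece.

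\subsection{Obstructions}
We use the duality between superpositions and measures, as in~\cite{sternfeld}, in the following form.

\begin{definition}
An \emph{obstruction} for $\Phi$ is an uncountable family of pairwise mutually singular signed measures $\mu_\theta$ on $I^n$, each of norm one, such that every $(\Phi_q)_\#\mu_\theta$ is absolutely continuous (possibly zero).
\end{definition}

\begin{lemma}\label{lem:dual}
Suppose that $\Phi$ has an obstruction. For all $C,\varepsilon>0$ there is a polynomial $f$ with $\|f\|\le1$ such that
\begin{equation}\label{eq:fail}
\Big\|f-\sum_{q=1}^m g_q\circ\Phi_q\Big\|\ge1-\varepsilon
\quad\text{for all Borel }g_q\text{ with }\|g_q\|\le C.
\end{equation}
Moreover, the functions in $C(I^n)$ of the form $\sum_qg_q\circ\Phi_q$ with bounded Borel $g_q$ form a meagre set. In particular, $\Phi$ is not universal.
\end{lemma}

The proof is in Appendix~\ref{app:dual}.

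\section{Theoretical Analysis}

\subsection{Lower Bounds}

\begin{assumption}\label{ass}
Each $h_p$ is $C^1$, and each $\delta_p$ is continuous and of bounded variation.
\end{assumption}

The condition on $\delta_p$ holds for Lipschitz basis functions, as in~\cite{gao}, and for continuous monotone ones, as in Kolmogorov's construction. An obstruction on a subcube is an obstruction on the cube, so the results below also cover piecewise $C^1$ pre-trained edges such as splines.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, let Assumption~\ref{ass} hold, and let $k<n/2$. Then $\Phi$ has an obstruction, whatever its width. In particular, \eqref{eq:fail} holds and $\Phi$ is not universal.
\end{theorem}

The proof occupies Appendices~\ref{app:reduce}--\ref{app:finish}. For $k=0$, non-universality is the additive case of the Vitushkin--Henkin theorem. Since the zero network has error at most $1$, the bound \eqref{eq:fail} cannot be increased. For rank one, no regularity of the update is needed.

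\begin{theorem}\label{thm:one}
Let $n\ge3$, let each $h_p$ be $C^1$, and let the $\delta_p$ be continuous with $k=1$. Then $\Phi$ has an obstruction.
\end{theorem}

The proof is in Appendix~\ref{app:reduce}.

\subsection{Constructions}

\begin{theorem}\label{thm:upper}
For each $n\ge2$ there is an $m_0$ with the following properties. Consider layers of width $m\ge m_0$ of the form
\begin{equation}\label{eq:layer}
\Phi_q(x)=\sum_{p=1}^n\big(a_{pq}x_p+b_{pq}\psi(x_p)\big),\qquad \psi\ \text{$1$-Lipschitz}.
\end{equation}

(a) If the $a_{pq}$ are algebraically independent over $\mathbb Q$, as they are for almost every matrix, then there are $b_{pq}$ and $\psi$ for which $\Phi$ is universal.

(b) There is a universal layer \eqref{eq:layer} whose neurons span a space of dimension at most $\lceil5n/3\rceil$.

\noindent In both cases the outer functions can be chosen with $\|g_q\|\le4\|f\|$.
\end{theorem}

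The proof is in Appendix~\ref{app:upper}. It follows Kahane's category scheme~\cite{kahane}, with a different approximation step. The width $m_0$ that it gives is very large. Part (b) shows that Sternfeld's bound counts neurons and does not extend to their rank. Its nearest relatives are the Helson manifolds of small codimension of McGehee and Woodward~\cite{mw} and M\"uller~\cite{muller}. Those manifolds need not be sums of curves, and functions on them are expanded in infinitely many directions.

\section{Applications}

\subsection{The Least Rank of a Universal Update}
The update in \eqref{eq:layer} is the matrix $(b_{pq})$ times one basis function, so its Tucker rank is at most $(n,n,1)$. Together with \eqref{eq:k} and Theorem~\ref{thm:lower}, this gives the following.

\begin{corollary}
Let $n\ge2$. A LoTRA update with continuous basis functions of bounded variation that makes a $C^1$ layer universal satisfies
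\[
r_2\ge n/2,\qquad r_1r_3\ge n/2,\qquad r_1r_2r_3\ge n^2/4.
\]
For almost every linear layer of width at least $m_0$, the least $r_2$ over all such updates and bases lies in $[n/2,n]$, and the least core size lies in $[n^2/4,n^2]$.
\end{corollary}

This limits how far the expressiveness bound of~\cite{gao} can go. If the pre-trained layer is $C^1$, the basis is as above and the target layer is universal, then the mode-2 unfolding of the difference tensor has at least $n/2$ nonzero singular values. Truncating it to a smaller rank $r_2$ destroys universality, however small the discarded singular values are.

\subsection{Slim KANs}
A slim KAN~\cite{gao} imposes low Tucker rank on the whole parameter tensor. In the basis $\{t,\psi(t)\}$, the layer of Theorem~\ref{thm:upper}(b) has Tucker rank at most $(n,\lceil5n/3\rceil,2)$. Now take any basis whose span is dense in the continuous functions on compact intervals, and approximate $t$, $\psi$ and the $g_q$ in it. The width and the first-layer core size do not change. Hence slim KANs of this fixed width and core size approximate every continuous function uniformly as $n_d$ grows.

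\section{Conclusion}
A bounded-variation update that makes a $C^1$ layer universal needs output rank at least $n/2$, and rank $n$ suffices for almost every sufficiently wide linear layer. We have not closed this factor of two. We also do not know whether the lower bound holds for arbitrary continuous updates of rank $k\ge2$, or whether the constant $5/3$ can be lowered.

\appendices

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
The tuples $((\Phi_q)_\#\mu_\theta)_q$ lie in the separable space $L^1(\R)^m$. So for any $\eta>0$ there are $\theta\ne\theta'$ such that $\mu=(\mu_\theta-\mu_{\theta'})/2$ satisfies $\sum_q\|(\Phi_q)_\#\mu\|<\eta$. By mutual singularity, $\|\mu\|=1$. Choose a polynomial $f$ with $\|f\|\le1$ and $\int f\,d\mu>1-\eta$. Then $\int(f-\sum_q g_q\circ\Phi_q)\,d\mu\ge1-\eta-C\eta$, which gives \eqref{eq:fail}.

Let $S_C$ be the set of continuous sums with $\|g_q\|\le C$. It is convex and symmetric. If its closure had an interior point, it would contain a ball of some radius $\rho$ about $0$. The closure of $S_{C/\rho}$ would then contain the unit ball, contrary to \eqref{eq:fail}. So $\bigcup_{C\in\mathbb N}S_C$ is meagre. Continuous outer functions are bounded on the ranges of the neurons, so $\Phi$ is not universal. \hfill$\square$

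\section{Reduction to Absolutely Continuous Updates}\label{app:reduce}
We use a standard fact repeatedly. A real function with a finite nonzero derivative at each point of a measurable set $E$ maps $\mathrm{Leb}|_E$ to an absolutely continuous measure.

\begin{lemma}\label{lem:remove}
Let $A\subset[m]$, and let $\nu$ be a probability measure on $I$ such that $(\phi_{n,q})_\#\nu$ is absolutely continuous for $q\notin A$. If the layer $(\sum_{p<n}\phi_{p,q})_{q\in A}$ has an obstruction $(\mu_\theta)$, then $(\mu_\theta\otimes\nu)$ is an obstruction for $\Phi$.
\end{lemma}
\begin{proof}
Each $(\Phi_q)_\#(\mu_\theta\otimes\nu)$ is a convolution with an absolutely continuous factor.
\end{proof}

We prove Theorem~\ref{thm:lower} by induction on $k$. Suppose that some $\delta_p$, say $\delta_n$, is not absolutely continuous. Then $k\ge1$ and $n\ge3$. Let $\xi$ be the inverse of $t\mapsto t+\operatorname{Var}(\delta_n;[0,t])$. Both $\xi$ and $\delta_n\circ\xi$ are Lipschitz, and $\xi'+|(\delta_n\circ\xi)'|=1$ almost everywhere. If $\xi'>0$ almost everywhere, then $\xi^{-1}$, and hence $\delta_n$, would be absolutely continuous. So on a set $E$ of positive measure we have $\xi'=0$ and $(\phi_n\circ\xi)'\in W\setminus\{0\}$.

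Shrink $E$ so that $A=\{q:(\phi_{n,q}\circ\xi)'=0\}$ is constant on it. The projection $W\to\R^A$ has a nonzero kernel. Thus the smaller layer in Lemma~\ref{lem:remove} has $n-1\ge2$ inputs and an update of output rank at most $k-1<(n-1)/2$. It has an obstruction by induction, and the lemma applies with $\nu$ proportional to $\xi_\#\mathrm{Leb}|_E$. It remains to treat absolutely continuous $\phi_p$, which we do in Appendices~\ref{app:types}--\ref{app:finish}.

\emph{Proof of Theorem~\ref{thm:one} from Theorem~\ref{thm:lower}.}
Write $\delta_p=\psi_pw$ with $w\in\R^m$. If all $\psi_p$ are Lipschitz, Theorem~\ref{thm:lower} applies. Otherwise, say $\psi_n$ is not. After a change of sign there are $\alpha<\beta$ with
\[
L:=\frac{\psi_n(\beta)-\psi_n(\alpha)}{\beta-\alpha}>\max_{q:\,w_q\ne0}\frac{\|h'_{n,q}\|}{|w_q|}.
\]
For $z\in[\psi_n(\alpha),\psi_n(\beta)]$, let $\xi(z)$ be the first $t\ge\alpha$ with $\psi_n(t)=z$. The function $\xi$ is increasing, so $0\le\xi'\le1/L$ on a set $E$ of positive measure. On $E$, the function $\phi_{n,q}(\xi(z))=h_{n,q}(\xi(z))+w_qz$ has nonzero derivative whenever $w_q\ne0$. Apply Lemma~\ref{lem:remove} with $A=\{q:w_q=0\}$ and $\nu$ proportional to $\xi_\#\mathrm{Leb}|_E$. The smaller layer is covered by the case $k=0$ of Theorem~\ref{thm:lower}. \hfill$\square$

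\section{Tangent Types}\label{app:types}
From here to the end of Appendix~\ref{app:finish}, all $\phi_p$ are absolutely continuous, $n\ge2$ and $n>2k$. We write $\ell_q$ for the $q$-th coordinate functional on $\R^m$.

Finite unions of linear subspaces are algebraic sets, so they satisfy the descending chain condition. Hence, for each open interval $J\subset I$, there is a smallest such union $Z_p(J)$ that contains $\phi_p'(t)$ for almost every $t\in J$. Choose $J_p$ with $Z_p(J_p)$ minimal. Then $Z_p(J)=Z_p(J_p)$ for all open intervals $J\subset J_p$. The maximal subspaces in $Z_p(J_p)$ are the \emph{types} of $p$. Let $X_p$ be their sum, and put
\[
E_p=\bigcup_{\Lambda,\Lambda'\text{ types of }p}(\Lambda+\Lambda')\cap W,\qquad W_p=\spn E_p.
\]

\begin{lemma}\label{lem:types}
Let $\Lambda$ be a type of $p$.

(a) Given an open interval $J\subset J_p$ and finitely many proper subspaces of $\Lambda$, the set of $t\in J$ for which $\phi_p'(t)$ lies in $\Lambda$ and outside these subspaces has positive measure.

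(b) $\phi_p(t)-\phi_p(t')\in X_p$ for $t,t'\in J_p$.

(c) $X_p=\Lambda+W_p$.
\end{lemma}
\begin{proof}
If (a) failed, replacing $\Lambda$ by the given subspaces would make $Z_p(J)$ smaller. Part (b) follows by integrating $\phi'_p$.

For (c), note that $\phi_p'-h_p'\in W$ almost everywhere. By (a), $h_p'\in\Lambda+W$ on a dense subset of $J_p$, and by continuity on all of $J_p$. So $\phi_p'\in\Lambda+W$ almost everywhere in $J_p$, and every type $\Lambda'$ lies in $\Lambda+W$. Thus each $v'\in\Lambda'$ differs from some $v\in\Lambda$ by an element of $E_p$.
\end{proof}

For $S\subset[n]$ let $W_S=\sum_{p\in S}W_p$. Since $n>2k$, there is an inclusion-minimal $P\subset[n]$ with $|P|>2\dim W_P$. With $\kappa=\dim W_P$, minimality gives
\begin{equation}\label{eq:min}
|P|=2\kappa+1,\qquad |S|\le2\dim W_S\quad\text{for all }S\subsetneq P.
\end{equation}

Suppose first that $\kappa=0$, so that $P=\{p\}$ and $X_p$ is a type. By Lemma~\ref{lem:types}, there is a set $E\subset J_p$ of positive measure on which $\phi'_{p,q}\ne0$ for every $q$ with $\ell_q|_{X_p}\ne0$. The other $\phi_{p,q}$ are constant on $J_p$. Let $\nu$ be an absolutely continuous signed measure on $E$ with norm one and total mass zero. The products of $\nu$ with point masses in the other $n-1\ge1$ inputs form an obstruction.

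From now on $\kappa\ge1$, and the inputs outside $P$ are frozen at arbitrary values. Fix $p_0\in P$. Rado's theorem~\cite{rado} states that finitely many subsets of a finite-dimensional vector space have linearly independent representatives if any $j$ of them span a space of dimension at least $j$. By \eqref{eq:min}, it applies to the sets $(E_p\times\{0\})\cup(\{0\}\times E_p)$, $p\in P\setminus\{p_0\}$. We obtain a partition $P\setminus\{p_0\}=P_1\sqcup P_2$ and vectors $e_p\in E_p$ such that $(e_p)_{p\in P_1}$ and $(e_p)_{p\in P_2}$ are both bases of $W_P$.

Write $e_p=v_p'-v_p$, where $v_p\in\Lambda_p$ and $v_p'\in\Lambda_p'$ for types $\Lambda_p,\Lambda'_p$ of $p$. Let $\Lambda_{p_0}=\Lambda'_{p_0}$ be any type of $p_0$. Put
\[
X=\sum_{p\in P}X_p,\qquad V=\sum_{p\in P}\Lambda_p,\qquad V'=\sum_{p\in P}\Lambda_p'.
\]
Then $X=V+W_P=V'+W_P=V+V'$. Let
\[
\pi=(\pi_1,\pi_2):X\to Q=Q_1\oplus Q_2,\qquad Q_1=X/V',\quad Q_2=X/V,
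\]
be the quotient map. It is onto, with kernel $V\cap V'$. We have $\pi v_p=(-\pi_1e_p,0)$ and $\pi v_p'=(0,\pi_2e_p)$. Hence, for each $i\in\{1,2\}$, the vectors $(\pi_1v_p)_{p\in P_i}$ span $Q_1$, and the vectors $(\pi_2v'_p)_{p\in P_i}$ span $Q_2$. Choose $A_1\subset P_1$ and $A_2\subset P_2$ so that $(\pi_1v_p)_{p\in A_1}$ and $(\pi_2v_p')_{p\in A_2}$ are bases.

Call $q$ \emph{matched} if $\ell_q$ vanishes on $V\cap V'$.

\begin{lemma}\label{lem:det}
If $q$ is unmatched, there is $j\in P\setminus A_1$ such that $\det[(\pi_1z_p,\ell_qz_p)]_{p\in A_1\cup\{j\}}$ is not identically zero for $z_p\in\Lambda_p$. The same holds with $\pi_2,A_2,\Lambda_p'$ in place of $\pi_1,A_1,\Lambda_p$.
\end{lemma}
\begin{proof}
Suppose not. For a dense set of tuples $(z_p)_{p\in A_1}$, the vectors $\pi_1z_p$ form a basis of $Q_1$. They determine $\lambda\in Q_1^*$ by $\lambda\pi_1z_p=\ell_qz_p$. By assumption, $\ell_q=\lambda\pi_1$ on $\Lambda_j$ for all $j\in P\setminus A_1$. Since $(\pi_1v_j)_{j\in P_2}$ spans $Q_1$, the functional $\lambda$ does not depend on the tuple. So $\ell_q=\lambda\pi_1$ on every $\Lambda_p$, hence on $V$. Then $\ell_q$ vanishes on $V\cap V'$, a contradiction. The second statement is symmetric.
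\end{proof}

\section{Moving One Variable}\label{app:move}
Extend $\pi$ linearly to $\R^m$. We study the equation
\begin{equation}\label{eq:main}
\pi\sum_{p\in P}\big(\phi_p(x_p)-\phi_p(x_p')\big)=0
\end{equation}
in the $2|P|$ \emph{variables} $x_p,x_p'\in J_p$. It holds when $x=x'$. We shall pass from there to a solution with $\phi_p'(x_p)\in\Lambda_p$ and $\phi_p'(x_p')\in\Lambda_p'$ for all $p$.

Partition $J_p$, up to a null set, into countably many measurable \emph{pieces} $G$ with the following properties.
\begin{itemize}
\item[(P1)] On $G$, the maps $\phi_p$ and $\phi_p'$ agree with a $C^1$ map $\tilde\phi_G$ and its derivative.
\item[(P2)] The set of types containing $\phi_p'(t)$ is the same for all $t\in G$.
\item[(P3)] A subspace that contains $\phi_p'(t)$ for a non-null set of $t\in G$ contains it for all $t\in G$.
\item[(P4)] Every point of $G$ is a density point of $G$.
\end{itemize}
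Property (P1) is the Lusin--Whitney theorem~\cite[3.1.15--3.1.16]{federer}, and (P2) is a finite refinement. For (P3), take a subspace of least dimension whose preimage in a given set is non-null, split off that preimage, and continue by exhaustion. Property (P4) is obtained by deleting null sets.

By a \emph{solution} we mean a solution of \eqref{eq:main} in which every variable lies in a piece. The \emph{tangent} of a variable of input $p$ with value $t$ is $\phi_p'(t)$. A set of variables is a \emph{basis} if $\pi$ maps their tangents to a basis of $Q$. Property (P3) and Fubini's theorem give the following fact.
\begin{equation}\label{eq:ae}
\parbox{0.85\linewidth}{A multilinear form in the tangents that is nonzero at one point of a product of pieces is nonzero at almost every point of it.}
\end{equation}

\begin{lemma}\label{lem:move}
At a given solution, let $\mathcal A$ and $\mathcal B$ be disjoint bases, let $i$ be a variable outside $\mathcal A\cup\mathcal B$, and let $\Lambda$ be a type of its input. Consider finitely many multilinear forms in the tangents, each involving $i$, and none involving variables of both $\mathcal A$ and $\mathcal B$. Suppose that no form vanishes identically when the tangent of $i$ ranges over $\Lambda$ and the other tangents keep their present values.

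Then there are solutions arbitrarily close to the given one at which the tangent of $i$ lies in $\Lambda$ and all the forms are nonzero. The variables in $\mathcal A\cup\mathcal B$ stay in their pieces, and all variables outside $\mathcal A\cup\mathcal B\cup\{i\}$ are unchanged. The new value of $i$ can avoid any prescribed point.
\end{lemma}
\begin{proof}
Let $\alpha$ and $\beta$ be the changes in the left side of \eqref{eq:main} caused by the variables of $\mathcal A$ and of $\mathcal B$, computed with the maps $\tilde\phi_G$. Both are local $C^1$ diffeomorphisms onto neighbourhoods of $0\in Q$. Let $G_{\mathcal A},G_{\mathcal B}\subset Q$ be the images of the two products of pieces. By (P4), both have density one at $0$. So for each small $\rho>0$ and all sufficiently small $w\in Q$, the set
\[
Y_w=\{y\in Q:\ |y|<\rho,\ y\in G_{\mathcal A},\ -y-w\in G_{\mathcal B}\}
\]
has positive measure.

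By Lemma~\ref{lem:types}(a), we can move $i$ to an arbitrarily close point of a piece, other than the prescribed point, with tangent in $\Lambda$, such that all forms are nonzero at the old values of the other tangents. This changes the left side of \eqref{eq:main} by a small $w$. Each $y\in Y_w$ restores the equation: give $\mathcal A$ the values $\alpha^{-1}(y)$ and $\mathcal B$ the values $\beta^{-1}(-y-w)$. Each form depends on $y$ through only one of these diffeomorphisms. By \eqref{eq:ae}, it is nonzero for almost every $y\in Y_w$. If $Q=0$, no restoring is needed.
\end{proof}

The order of the moves comes from an exchange argument in the style of Edmonds~\cite{edmonds}.

\begin{lemma}\label{lem:exchange}
Let $M$ be a vector space of dimension $|P|-1$. Let $C_p\subset M$, $p\in P$, satisfy $\dim\spn\bigcup_{p\in S}C_p\ge|S|$ for all $S\subsetneq P$. A \emph{state} is a basis of $M$ made of one vector from each $C_p$, except for one \emph{idle} index. A \emph{step} inserts a vector for the idle index and removes an old vector, producing a state. Let $(b_p)$ and $(c_p)$ be states with idle index $p_0$. Then steps lead from the first to the second, in such a way that every $p\ne p_0$ receives a vector at least once.
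\end{lemma}
\begin{proof}
Suppose that the current state $(d_p)$ has idle index $p_0$. Suppose also that the indices $p\neq p_0$ outside a nonempty set $R\subset P\setminus\{p_0\}$ have already received and now hold $c_p$. Initially $R=P\setminus\{p_0\}$. We show how to shrink $R$. Coordinates refer to the basis $(d_p)$.

The matrix of the $j$-th coordinates of $c_p$, for $p,j\in R$, is nonsingular. So the directed graph of its nonzero entries has a cycle. Take a shortest one, $p_1\to\dots\to p_l\to p_1$, where $l=1$ is allowed. Among the coordinates $p_1,\dots,p_l$, the vector $c_{p_i}$ is then nonzero only at the successor of $p_i$.

Next draw an arrow from $p$ to $j$ if some vector of $C_p$ has a nonzero $j$-th coordinate. Let $S$ consist of $p_0$ and all indices reachable from it. The sets $C_p$, $p\in S$, lie in the span of $|S|-1$ vectors $d_j$, so $S=P$. Take a shortest path $p_0=j_0,j_1,\dots,j_h$ to the cycle, and number the cycle so that $j_h=p_1$. Choose $z_i\in C_{j_i}$ with a nonzero $j_{i+1}$-th coordinate. For $i\le h-2$, minimality shows that $z_i$ vanishes at $j_{i+2},\dots,j_h$ and on the whole cycle. Perform these steps:
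\begin{enumerate}
\item for $i=0,\dots,h-1$, insert $z_i$ and remove $d_{j_{i+1}}$;
\item for $i=1,\dots,l-1$, insert $c_{p_i}$ and remove $d_{p_{i+1}}$;
\item insert $c_{p_l}$ and remove $z_{h-1}$;
\item for $i=h-1,\dots,1$, insert $d_{j_i}$ and remove $z_{i-1}$.
\end{enumerate}
After each step, consider the matrix of the new vectors present, restricted to the coordinates of the absent $d_j$. It is block triangular, with at most two diagonal blocks. The rows $z_i$ with $i\le h-2$ give a triangular block with nonzero diagonal. The second block has either the rows $z_{h-1},c_{p_1},\dots,c_{p_i}$ and the columns $p_1,\dots,p_{i+1}$, with $0\le i<l$, or the rows $c_{p_1},\dots,c_{p_l}$ and the columns $p_1,\dots,p_l$. In both cases it is nonsingular. So every step produces a state. At the end $p_0$ is idle again, and $p_1,\dots,p_l$ can be removed from $R$.
\end{proof}

\section{Completion of the Proof of Theorem~\ref{thm:lower}}\label{app:finish}

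\subsection{The Plan}
Let $M=W_P\times W_P$, and define the surjection $\varrho:M\to Q$ by $\varrho(e,e')=(\pi_1e,\pi_2e')$. Let $C_p$ be the preimage under $\varrho$ of the union of the spaces $\pi\Lambda$, over all types $\Lambda$ of $p$. For $p\ne p_0$ it contains $(-e_p,0)$ and $(0,e_p)$, which map to $\pi v_p$ and $\pi v_p'$.

We check the hypothesis of Lemma~\ref{lem:exchange}. Each $e\in E_p$ is a difference $z'-z$ of vectors in types of $p$. If $\pi z$ has a preimage with second component $e'$, then $\pi z'$ has one with second component $e'+e$. So the second components of $C_p$ span a space containing $W_p$. Also, the vectors $(-e_p,0)$ with $p\in S\setminus\{p_0\}$ split into two independent families. By \eqref{eq:min}, for $S\subsetneq P$,
\[
\dim\spn\bigcup_{p\in S}C_p\ge\dim W_S+\frac{|S|-1}{2}\ge|S|-\frac12 .
\]
The left side is an integer, so it is at least $|S|$.

Apply Lemma~\ref{lem:exchange} with the data below. The last column names the variable that we associate with $p$, called its \emph{mover}. The mover of $p_0$ is $x_{p_0}$.
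\[
\begin{array}{c|ccccc}
 & b_p & \text{initial type} & c_p & \text{final type} & \text{mover}\\ \hline
p\in P_1 & (-e_p,0) & \Lambda_p & (0,e_p) & \Lambda_p' & x_p'\\
p\in P_2 & (0,e_p) & \Lambda_p' & (-e_p,0) & \Lambda_p & x_p
\end{array}
\]
The \emph{anchors} are the variables $x_p$, $p\in A_1$, and $x_p'$, $p\in A_2$. No anchor is a mover.

Each step inserts a vector that $\varrho$ maps into $\pi\Lambda$ for some type $\Lambda$. We read the step as a move of the idle mover to the type $\Lambda$. For the last insertion of $c_p$ we use the final type. After these steps, append one move for each variable that is neither an anchor nor the mover of some $p\ne p_0$. It takes $x_p$ to $\Lambda_p$, or $x'_p$ to $\Lambda_p'$, and leaves the state unchanged. Let $x'_{p_0}$ be the last variable moved. In this plan every variable other than an anchor is moved, and its last move has the desired type.

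Give each move an unknown vector in its type, and give each $p\ne p_0$ an initial unknown in its initial type. Fix the following multilinear forms in these unknowns. None is identically zero.
\begin{itemize}
\item[(F1)] Each state maps onto a spanning set of $Q$. Choose $\dim Q$ of its unknowns whose images under $\pi$ have a determinant that is not identically zero, and take that determinant. For the initial state, use the indices $A_1\cup A_2$.
\item[(F2)] For each unmatched $q$, take the two determinants of Lemma~\ref{lem:det}. Their arguments are the initial unknowns of $A_1$ (respectively $A_2$) and the unknown of the last move of $x_j$ (respectively $x_j'$).
\end{itemize}

\subsection{Carrying Out the Plan}
Read the initial unknowns from the movers in (F1), and from the anchors in (F2). We maintain two properties. First, the anchors form a basis. Second, consider any form in (F2), or any form in (F1) for the present or a later state. When the current tangents are substituted for the unknowns already chosen, this form is not identically zero in the remaining unknowns.

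Start with $x=x'$, where $x_{p_0}$ is any point of a piece. Choose the other $x_p$ one after another, in pieces and with tangents of the initial type. Each choice has to avoid only finitely many proper subspaces of that type, so Lemma~\ref{lem:types}(a) gives both properties.

At each move, let $\mathcal A$ be the set of anchors, and let $\mathcal B$ be the set of movers in the form (F1) of the present state. These are disjoint bases, and neither contains the variable to be moved. In each form that involves the new unknown, fix values of the later unknowns that keep the form from vanishing identically. Apart from the moved variable, such a form involves only movers or only anchors. So Lemma~\ref{lem:move} applies. The other required conditions are open and do not involve the old tangent of the moved variable. By (P1), they persist if the new solution is close enough to the old one. In the last move we also require $x'_{p_0}\ne x_{p_0}$.

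By (P2), a variable keeps its type while it stays in its piece. We therefore reach a solution $(x^*,x'^*)$ with these properties:
\begin{itemize}
\item $x^*\ne x'^*$;
\item the tangents of the $x_p$ lie in $V$, and those of the $x_p'$ lie in $V'$;
\item there are two disjoint bases;
\item all forms (F2) are nonzero.
\end{itemize}

\subsection{The Measures}
In \eqref{eq:main}, replace each term by the $C^1$ map of its final piece. Near $(x^*,x'^*)$ the zero set is then a $C^1$ manifold. Since $\pi_2V=0$ and $\pi_1V'=0$, its tangent space is $N\oplus N'$, where
\[
N=\Big\{c:\sum_pc_p\pi_1\phi_p'(x^*_p)=0\Big\},\qquad
N'=\Big\{c':\sum_pc'_p\pi_2\phi_p'(x'^*_p)=0\Big\}.
\]
Both have dimension at least $|P|-\kappa\ge2$. No coordinate vanishes identically on $N\oplus N'$, because one of the two bases omits the corresponding variable. For unmatched $q$, the forms (F2) show that
\[
\sum_pc_p\phi'_{p,q}(x^*_p)\quad\text{and}\quad\sum_pc'_p\phi'_{p,q}(x'^*_p)
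\]
do not vanish identically either. Choose $(c,c')\in N\oplus N'$ at which all these coordinates and sums are nonzero. Choose $d\in N$ not parallel to $c$, and $d'\in N'$ not parallel to $c'$.

Take a $C^1$ map $(\tau,\theta)\mapsto(x(\tau,\theta),x'(\tau,\theta))$ into the manifold, passing through $(x^*,x'^*)$ at the origin with partial derivatives $(c,c')$ and $(d,d')$. For small $\eta$, the maps $x$ and $x'$ are injective on $[-\eta,\eta]^2$ and have disjoint ranges. For $|\theta|\le\eta$, let $T_\theta$ be the set of $\tau\in[-\eta,\eta]$ for which every variable lies in its final piece. Each variable is a uniformly bi-Lipschitz function of $\tau$, with values within $O(\eta)$ of a density point of that piece. So $T_\theta$ has measure $2\eta-o(\eta)>0$, uniformly in $\theta$. Put
\[
\mu_\theta=\frac{x(\cdot,\theta)_\#\mathrm{Leb}|_{T_\theta}-x'(\cdot,\theta)_\#\mathrm{Leb}|_{T_\theta}}{2\,\mathrm{Leb}(T_\theta)} .
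\]
These measures have norm one and are mutually singular.

On $T_\theta$ the original equation \eqref{eq:main} holds. By Lemma~\ref{lem:types}(b), $\Phi(x)-\Phi(x')\in V\cap V'$ there. Hence $(\Phi_q)_\#\mu_\theta=0$ for matched $q$. For unmatched $q$ and small $\eta$, both $\Phi_q(x(\cdot,\theta))$ and $\Phi_q(x'(\cdot,\theta))$ agree on $T_\theta$ with $C^1$ functions whose derivatives do not vanish. So $(\Phi_q)_\#\mu_\theta$ is absolutely continuous, and $(\mu_\theta)_{|\theta|\le\eta}$ is an obstruction. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The Neurons}
Let $\mathcal L$ be the complete metric space of $1$-Lipschitz functions $\psi$ on $I$ with $\psi(0)=0$, under the uniform norm. Define $y(x)\in(\R^2)^n$ by
\[
y_p=(y_p^1,y_p^2)=\tfrac12\big(x_p+\psi(x_p),\ x_p-\psi(x_p)\big).
\]
Both components are nondecreasing in $x_p$, and their sum is $x_p$. Any linear functional of $y$ is a neuron of the form \eqref{eq:layer}.

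For (a), let $K=\{0\}$. For (b), form $\lfloor n/3\rfloor$ disjoint triples of inputs. Let $K\subset(\R^2)^n$ be spanned by one copy of
\[
w=\big((1,1),\ (\sqrt2,-\sqrt2),\ (\sqrt3,-\sqrt3)\big)
\]
on each triple. For $\sigma\in\{1,2\}^n$ put
\[
D_\sigma=K+\{y:y_p^{\sigma_p}=0\text{ for all }p\}.
\]
Let $\mathcal D$ be the set of intersections of nonempty families of these proper subspaces. Put $d=|\mathcal D|$ and $N=8n2^d$.

For each $D\in\mathcal D$, fix a basis of the annihilator $D^\perp$ over $\mathbb F=\mathbb Q(\sqrt2,\sqrt3)$, and take $N$ functionals $\ell\in D^\perp$. Choose them so that all their coordinates in these bases are jointly algebraically independent. These $dN$ functionals are our neurons. Any further neurons get the outer function zero, and in (b) we take them to be zero.

In (b), all neurons vanish on $K$, so they span at most $2n-\lfloor n/3\rfloor=\lceil5n/3\rceil$ dimensions. In (a), for each $p$ the space $D^\perp$ allows $y_p^1$, or $y_p^2$, or both. Accordingly take $b_{pq}=a_{pq}$, or $b_{pq}=-a_{pq}$, or a new algebraically independent number. This realizes the required functionals with the prescribed $a_{pq}$.

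Fix $f\in C(I^n)$ with $\|f\|=1$. We show below that for a dense set of $\psi\in\mathcal L$ there are continuous $g_\ell$ with
\begin{equation}\label{eq:half}
\|g_\ell\|\le1,\qquad\Big\|f-\sum_\ell g_\ell(\ell(y))\Big\|<\tfrac12.
\end{equation}
The set of such $\psi$ is also open. By Baire's theorem, one $\psi$ works for a countable dense subset of the unit sphere. It then gives error at most $3/4$ on the whole sphere. Applying this repeatedly to the residual and summing the geometric series gives an exact representation with $\|g_\ell\|\le4\|f\|$.

\subsection{Staircases}
Let $\psi$ be piecewise linear with slopes $\pm1$ and rational breakpoints. Assume that its maximal linear pieces have length at most $\eta$, where $\|x-x'\|_\infty\le\eta$ implies $|f(x)-f(x')|\le1/8$. Such $\psi$ are dense in $\mathcal L$.

The set $Y=y(I^n)$ is a union of \emph{facets}, the images of products of maximal linear pieces. Each facet $F$ has a pattern $\sigma$ such that every $y_p^{\sigma_p}$ is a rational constant on $F$. Put $H_F=F+D_\sigma$, an affine subspace defined over $\mathbb F$.

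\begin{lemma}\label{lem:stair}
If $y(x)\in F\cap H_{F'}$ and $y(x')\in F'\cap H_F$, then $\|x-x'\|_\infty\le\eta$.
\end{lemma}
\begin{proof}
Let $\sigma,\sigma'$ be the patterns of $F,F'$, and let $\Delta=y(x')-y(x)$. By monotonicity, $\Delta_p^1\Delta_p^2\ge0$. If $\Delta_p^{\sigma_p}=0$ or $\Delta_p^{\sigma_p'}=0$, then $x_p$ and $x_p'$ lie in a common linear piece. This settles the inputs outside the triples.

On a triple there are $t,t'$ with $\Delta_p^{\sigma_p}=tw_p^{\sigma_p}$ and $\Delta_p^{\sigma'_p}=t'w_p^{\sigma'_p}$ for all three $p$. It suffices to show that $tt'=0$.
\begin{itemize}
\item Suppose that $\sigma_p=\sigma_p'$ for at least two $p$. Then $tw_p^{\sigma_p}$ is rational for both, so $t=0$.
\item Suppose that this holds for exactly one $p$. Then $t=t'$, and $\Delta_p=tw_p$ for the other two inputs. One of them has $w_p^1w_p^2<0$, so $t=0$.
\item Otherwise $tt'w_p^1w_p^2\ge0$ for all three $p$. Both signs of $w_p^1w_p^2$ occur, so $tt'=0$. \qedhere
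\end{itemize}
\end{proof}

\subsection{Finitely Supported Outer Functions}
Let $\mathcal Z$ be the finite set of nonempty intersections of one or more of the $H_F$. Each member is defined over $\mathbb F$ and has its direction space in $\mathcal D$. For $y\in Y$, let $Z(y)$ be the smallest member containing $y$. If $Z(y(x))=Z(y(x'))$, then Lemma~\ref{lem:stair} gives $|f(x)-f(x')|\le1/8$.

Put $\bar f(Z)=f(x)$ for some $x$ with $Z(y(x))=Z$, and $\bar f(Z)=0$ if there is no such $x$. Define $c_Z$ recursively by $\sum_{Z'\supseteq Z}c_{Z'}=\bar f(Z)$. At most $d$ members of $\mathcal Z$ contain a given one, so $|c_Z|\le2^d$ by induction. Moreover,
\[
\Big|f(x)-\sum_{Z\ni y(x)}c_Z\Big|\le\frac18\qquad\text{for all }x\in I^n.
\]

A neuron $\ell$ chosen for $D$ is constant on each $Z\in\mathcal Z$ with direction space $D$. These constants $\ell(Z)$ are distinct, because the coordinates of $\ell$ are linearly independent over $\mathbb F$. Set $g^0_\ell(\ell(Z))=c_Z/N$, and let $g_\ell^0=0$ elsewhere. Then $\sum_\ell g^0_\ell(\ell(y))$ equals $\sum_{Z\ni y}c_Z$, plus one term for each $\ell$ that has $\ell(y)=\ell(Z)$ with $y\notin Z$.

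Each such $\ell$ gives a nontrivial linear relation over the field $\mathbb F(y)$ among its own coordinates. That field has transcendence degree at most $2n$, and all the coordinates together are algebraically independent. So there are at most $2n$ such $\ell$, and
\begin{equation}\label{eq:disc}
\Big\|f-\sum_\ell g^0_\ell(\ell(y))\Big\|\le\frac18+\frac{2n2^d}{N}=\frac38 .
\end{equation}

\subsection{Continuous Outer Functions}
Let $T$ be the number of the affine functions $a(y)=\ell(y)-\ell(Z)$ used above. Hoffman's bound~\cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Apply it to each facet and each subset of these functions that has a common zero on that facet, and use compactness for the other subsets. We obtain $C,\epsilon_0>0$ with the following property. If $y\in Y$ and a set of these functions satisfies $|a(y)|\le\epsilon\le\epsilon_0$, then they all vanish at some $y^*\in Y$ with $|y-y^*|\le C\epsilon$.

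Choose $R>1+C\max_\ell\|\ell\|$, with $\|\ell\|$ the operator norm, and put $\epsilon_j=\epsilon R^{-j}$ for a small $\epsilon\le\epsilon_0$. For $j\in[J]$, let $\chi_j:\R\to[0,1]$ be continuous, equal to $1$ on $[-\epsilon_j,\epsilon_j]$, and equal to $0$ outside $[-\epsilon_{j-1},\epsilon_{j-1}]$. Define
\[
g_\ell^j(s)=\sum_Z\frac{c_Z}{N}\,\chi_j(s-\ell(Z)),\qquad g_\ell=\frac1J\sum_{j=1}^Jg_\ell^j,
\]
where $Z$ runs over the members of $\mathcal Z$ with the direction space of $\ell$. For small $\epsilon$, the bumps in each $g_\ell^j$ are disjoint, so $\|g^j_\ell\|\le1$.

Fix $y\in Y$. For all but at most $T$ values of $j$, no $|a(y)|$ lies in $(\epsilon_j,\epsilon_{j-1}]$. For such a $j$, take $y^*$ for the functions with $|a(y)|\le\epsilon_j$. By the choice of $R$, no other $a$ vanishes at $y^*$. Hence
\[
\sum_\ell g_\ell^j(\ell(y))=\sum_\ell g_\ell^0(\ell(y^*)).
\]
By \eqref{eq:disc} and the continuity of $f$, the error of $(g_\ell)$ is at most $3/8+o(1)+(1+dN)T/J$, uniformly in $y$, as $\epsilon\to0$. Large $J$ and small $\epsilon$ give \eqref{eq:half}. \hfill$\square$

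\end{document}
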